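# A ONE-INEQUALITY CONVERGENCE PROOF FOR A SPLITTING ALGORITHM FOR SPLIT VARIATIONAL INCLUSIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Yao proved that their self-adaptive splitting algorithm converges weakly for a solvable split variational inclusion in which each operator is the sum of a maximal monotone operator and a Lipschitz monotone operator. We give a short, self-contained proof that covers their whole range of parameters. It rests on one inequality, obtained by squaring the line search test. Applied at the iterates, the inequality gives Fejér monotonicity. Applied at a weak cluster point, it shows that this point is a solution. No theorem on the maximality of a sum is needed.

**Key Words and Phrases:** Split variational inclusion, monotone operator, Tseng's method, line search, weak convergence.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 65K15.

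## 1. Introduction

Let $H_1$ be a real Hilbert space, $\Phi:H_1\to 2^{H_1}$ a maximal monotone operator, and $\psi:H_1\to H_1$ a Lipschitz monotone operator. The associated variational inclusion asks for a point $x$ with

$$0\in(\Phi+\psi)(x). \tag{1.1}$$

A basic method for (1.1) is due to Tseng [11]:

$$z_k=(I+\lambda_k\Phi)^{-1}(x_k-\lambda_k\psi(x_k)),\qquad x_{k+1}=z_k-\lambda_k(\psi(z_k)-\psi(x_k)). \tag{1.2}$$

Now take a second real Hilbert space $H_2$, a maximal monotone operator $\varphi$ and a Lipschitz monotone operator $\phi$ on $H_2$, and a bounded linear operator $\Psi:H_1\to H_2$. The split variational inclusion asks for a point of

$$\Omega:=\{x\in H_1:\ 0\in(\Phi+\psi)(x),\ \ 0\in(\varphi+\phi)(\Psi x)\}. \tag{1.3}$$

Moudafi [7] treated this problem for inverse strongly monotone $\psi$ and $\phi$. Zhu and Yao [12] dispensed with that assumption by taking a relaxed step of the form (1.2), with a line search, in each space. Their main result [12, Theorem 3.1] states that the iterates converge weakly to a point of $\Omega$, provided that $\Omega\ne\emptyset$ and the parameters satisfy the conditions recalled in Section 3. Their proof runs through twenty-eight numbered formulas. It derives a distance estimate in each space, then gives a graph argument in each space that relies on the maximality of $\Phi+\psi$ and $\varphi+\phi$.

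We know of no other published proof for this algorithm, but one can be assembled from general results, in four stages.

1. Tseng's step is a hybrid proximal extragradient step, and so satisfies the estimate of Solodov and Svaiter [9]; see [10, Lemma 2.9 and Section 6].
2. The two sums are maximal monotone, so their graphs are sequentially weak-strong closed [1, Corollary 25.5 and Proposition 20.38].
3. The resulting descent and closedness properties pass to Landweber transforms and to products; see Cegielski, Reich and Zalas [3].
4. Opial's lemma [8] gives weak convergence.

Even for (1.1) alone, the short analyses we know identify cluster points by a separate appeal to maximality. Examples are [10, Theorem 4.3] and the recent proof of Le, Tran, Pham and Vo [5, Theorem 3].

Our purpose is to show that the first stage already contains the second. We prove the basic estimate for a reference point $p$ that is only known to be a weak limit of approximate zeros. Evaluating the estimate at $p$ itself then shows that $p$ is a zero. We also state the estimate as a bound on an inner product, which reduces the third stage to expanding two squares. The whole proof uses only the existence of the resolvents appearing in the algorithm and elementary facts about weak convergence.

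The theorem belongs to Zhu and Yao, and the tools are classical. When $p$ is a zero, the estimate is that of [9, 11]. The treatment of $\Psi$ is the usual Landweber computation [3], and the uniqueness of the cluster point is Opial's argument [8], which we write out. Testing a monotonicity relation at a resolvent point is the easy half of Minty's theorem [6]. We test at the forward-backward point, which is a warped resolvent in the sense of [2, 4]. Our contribution is to arrange these ideas so that one inequality does all the work.

## 2. Preliminaries

In this section $H$ is a real Hilbert space, and $\rightharpoonup$ denotes weak convergence. Weakly convergent sequences are bounded, and bounded linear operators preserve weak convergence. Every bounded sequence has a weak cluster point, that is, a weak limit of a subsequence. If it has only one, it converges weakly to that point.

**Definition 2.1.** An operator $S:H\to2^H$ is *monotone* if $\langle a-b,x-y\rangle\ge0$ whenever $a\in S(x)$ and $b\in S(y)$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

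Sums of monotone operators are clearly monotone. For maximal monotone $S$ and $\lambda>0$, the resolvent $\mathrm{Res}^S_\lambda:=(I+\lambda S)^{-1}$ is single-valued and defined on all of $H$ [6].

Fix a maximal monotone operator $S$, a monotone $\alpha$-Lipschitz operator $T:H\to H$ with $\alpha>0$, and $\rho\in(0,1)$. Given $x\in H$ and $\lambda>0$, put

$$z=\mathrm{Res}^S_\lambda(x-\lambda T(x)),\qquad d=x-z-\lambda(T(x)-T(z)). \tag{2.1}$$

The first equation says that $x-\lambda T(x)-z\in\lambda S(z)$, so

$$d\in\lambda(S+T)(z). \tag{2.2}$$

**Definition 2.2.** The step $\lambda$ is *admissible at* $x$ if $\lambda\|T(x)-T(z)\|\le\rho\|x-z\|$, that is, if

$$\|x-z-d\|\le\rho\|x-z\|. \tag{2.3}$$

Every $\lambda\in(0,\rho/\alpha]$ is admissible at every point.

**Lemma 2.1.** *Let $p\in H$, and suppose that there are $p_n\rightharpoonup p$ and $a_n\in(S+T)(p_n)$ with $\|a_n\|\to0$. (Every zero of $S+T$ qualifies, with constant sequences.) Then, for every $x\in H$ and every $\lambda$ admissible at $x$,*

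$$2\langle d,x-p\rangle\ \ge\ \|d\|^2+(1-\rho^2)\|x-z\|^2. \tag{2.4}$$

*Consequently, $0\in(S+T)(p)$.*

*Proof.* Squaring (2.3) gives

$$2\langle d,x-z\rangle\ge\|d\|^2+(1-\rho^2)\|x-z\|^2.$$

By (2.2) and monotonicity, $\langle d-\lambda a_n,z-p_n\rangle\ge0$. Letting $n\to\infty$ gives $2\langle d,z-p\rangle\ge0$, and adding this to the last display proves (2.4).

Now take $x=p$ and $\lambda=\rho/\alpha$. The left side of (2.4) vanishes, so $d=0$ and $z=p$. Then (2.2) reads $0\in(S+T)(p)$. $\square$

## 3. Main results

Let $H_1,H_2$ be real Hilbert spaces. We assume the following.

- The operators $\Phi:H_1\to2^{H_1}$ and $\varphi:H_2\to2^{H_2}$ are maximal monotone.
- The operators $\psi:H_1\to H_1$ and $\phi:H_2\to H_2$ are monotone and Lipschitz, with constants $\alpha_1,\alpha_2>0$.
- The operator $\Psi:H_1\to H_2$ is nonzero, bounded and linear, and the set $\Omega$ in (1.3) is nonempty.
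- The parameters satisfy $\varepsilon_i,\tau_i,\rho_i\in(0,1)$ for $i=1,2$, and

$$0<\underline\eta\le\eta_k\le1,\qquad 0<\underline\theta\le\theta_k\le1,\qquad 0<\sigma\le1/\|\Psi\|^2.$$

These are the hypotheses of [12], except that we also allow the endpoint $\sigma=1/\|\Psi\|^2$. We write $\lambda_k$ and $\mu_k$ for the steps denoted there by $\tau_1\beta_k$ and $\tau_2\zeta_k$.

**Algorithm 3.1** (Zhu and Yao [12]). Choose $x_0\in H_1$, and repeat the following for $k=0,1,2,\dots$

*Step 1.* Let $\lambda_k$ be the largest of $\tau_1,\tau_1\varepsilon_1,\tau_1\varepsilon_1^2,\dots$ for which

$$z_k=\mathrm{Res}^\Phi_{\lambda_k}(x_k-\lambda_k\psi(x_k))$$

satisfies $\lambda_k\|\psi(x_k)-\psi(z_k)\|\le\rho_1\|x_k-z_k\|$. Put

$$u_k=(1-\eta_k)x_k+\eta_k\big(z_k-\lambda_k(\psi(z_k)-\psi(x_k))\big).$$

*Step 2.* Let $\mu_k$ be the largest of $\tau_2,\tau_2\varepsilon_2,\tau_2\varepsilon_2^2,\dots$ for which

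$$w_k=\mathrm{Res}^\varphi_{\mu_k}(\Psi u_k-\mu_k\phi(\Psi u_k))$$

satisfies $\mu_k\|\phi(\Psi u_k)-\phi(w_k)\|\le\rho_2\|\Psi u_k-w_k\|$. Put

$$y_k=(1-\theta_k)\Psi u_k+\theta_k\big(w_k-\mu_k(\phi(w_k)-\phi(\Psi u_k))\big).$$

*Step 3.* Put $x_{k+1}=u_k+\sigma\Psi^*(y_k-\Psi u_k)$.

**Remark 3.1.** A trial step in Step $i$ can be rejected only if it exceeds $\rho_i/\alpha_i$. Hence both searches terminate, and

$$\lambda_k\ge\min\{\tau_1,\varepsilon_1\rho_1/\alpha_1\},\qquad \mu_k\ge\min\{\tau_2,\varepsilon_2\rho_2/\alpha_2\}.$$

**Theorem 3.1.** *Under the assumptions of this section, the iterates $x_k$ of Algorithm 3.1 converge weakly to a point of $\Omega$.*

*Proof.* Let $d_k$ and $e_k$ be the vectors $d$ of (2.1) arising in Steps 1 and 2:

$$d_k=x_k-z_k-\lambda_k(\psi(x_k)-\psi(z_k)),\qquad e_k=\Psi u_k-w_k-\mu_k(\phi(\Psi u_k)-\phi(w_k)).$$

The algorithm then reads

$$u_k=x_k-\eta_kd_k,\qquad x_{k+1}=u_k-\sigma\theta_k\Psi^*e_k.$$

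Let $p\in\Omega$. Expand the squares and apply (2.4), first in $H_1$ and then in $H_2$. Since $\eta_k\le1$ and $\sigma\theta_k\|\Psi^*e_k\|^2\le\|e_k\|^2$, we get

$$\begin{aligned}
\|u_k-p\|^2&=\|x_k-p\|^2-\eta_k\big(2\langle d_k,x_k-p\rangle-\eta_k\|d_k\|^2\big)\\
&\le\|x_k-p\|^2-\underline\eta(1-\rho_1^2)\|x_k-z_k\|^2,\\[4pt]
\|x_{k+1}-p\|^2&=\|u_k-p\|^2-\sigma\theta_k\big(2\langle e_k,\Psi u_k-\Psi p\rangle-\sigma\theta_k\|\Psi^*e_k\|^2\big)\\
&\le\|u_k-p\|^2-\sigma\underline\theta(1-\rho_2^2)\|\Psi u_k-w_k\|^2.
\end{aligned}$$

Thus $\|x_k-p\|$ is nonincreasing for every $p\in\Omega$, and $\{x_k\}$ is bounded. Summing both inequalities over $k$ shows that $x_k-z_k\to0$ and $\Psi u_k-w_k\to0$. By (2.3), also $d_k\to0$ and $e_k\to0$.

Suppose that $x_{k_i}\rightharpoonup q$. Then $z_{k_i}\rightharpoonup q$ and $u_{k_i}\rightharpoonup q$, and hence $w_{k_i}\rightharpoonup\Psi q$. By (2.2),

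$$d_k/\lambda_k\in(\Phi+\psi)(z_k),\qquad e_k/\mu_k\in(\varphi+\phi)(w_k),$$

and both vectors tend to $0$ in norm by Remark 3.1. Lemma 2.1, applied in each space, gives $q\in\Omega$.

Finally, let $q$ and $q'$ be weak cluster points of $\{x_k\}$. Both lie in $\Omega$, so

$$2\langle x_k,q-q'\rangle=\|x_k-q'\|^2-\|x_k-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Computing the limit along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, so $q=q'$. The bounded sequence $\{x_k\}$ therefore converges weakly to its only weak cluster point, which lies in $\Omega$. $\square$

The choice $\Psi=I$ gives Algorithm 3.2 of [12], so we also recover [12, Corollary 3.1].

**Corollary 3.1.** *Under the assumptions of this section, with $H_1=H_2$, $\Psi=I$ and $\sigma\in(0,1]$, the iterates of Algorithm 3.1 converge weakly to a common zero of $\Phi+\psi$ and $\varphi+\phi$.*

## 4. Conclusions

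For a solvable split inclusion with maximal monotone set-valued parts and Lipschitz monotone single-valued parts, the weak convergence theorem of Zhu and Yao follows, for all their parameter choices, from the single inequality (2.4). Monotonicity is invoked once, and the same inequality serves both spaces. Its special case $x=p$ replaces the sum theorem for maximal monotone operators and both graph arguments of the original proof.
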